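# Finding the Optimal First Decision in Random Infinite Horizon Problems: A Sharp Threshold at Small Interest Rates

Claude

*Autonomous unpublished manuscript*

**Abstract** In infinite horizon optimization, a basic question is how much work it takes to identify the optimal first decision. We answer it when the number of choices per period is fixed, each finite history of decisions carries an independent cost from a fixed bounded distribution without atoms, and the interest rate $r$ tends to zero. The number $N$ of cost evaluations has a sharp threshold at

$$\log N=\Big(\frac{\sigma^2}{2r}\Big)^{1/3}\Big[\Big(\frac14\log\frac1r\Big)^{2/3}+a+o(1)\Big],$$

where $\sigma^2$ is explicit and $-a=-2.338\ldots$ is the largest zero of the Airy function. Above the threshold, beam search succeeds with probability tending to one. Below it, no adaptive procedure improves in the limit on inspecting a large fixed number of periods, and the probability of error stays bounded away from zero. For the same model we find the limiting best success probability given a perfect forecast of $T$ periods.

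**Keywords** Infinite horizon optimization · Planning horizons · Average case complexity · Beam search · Branching random walk

## 1 Introduction

A planner with an unbounded horizon must commit only to the current decision, but whether that decision is optimal depends on infinitely many costs. The planning horizon literature gives conditions under which finitely many of them suffice [5,8]. Kiatsupaibul, Smith and Zabinsky [12] address the case in which costs depend on the whole history, so that dynamic programming offers no savings. They encode the decision tree as a Hölder continuous function on an interval, and give a branch and bound method that finds the optimal first decision whenever it is unique. They test it on a tree with random costs. This leaves open how much work such a problem requires, especially at the small interest rates for which the distant future matters most.

We settle this question for independent, identically distributed, bounded costs without atoms, as $r\downarrow0$. Enumerating the effective horizon takes a number of evaluations exponential in $1/r$. We show that a beam search whose width is exponential only in $r^{-1/3}\log^{2/3}(1/r)$ finds the optimal first decision with probability tending to one (Theorem 2). We then prove a lower bound for all procedures that matches the first two terms of the exponent (Theorem 3). It covers every global optimization method that works by evaluating the one dimensional objective of [12]. Below the threshold, all budgets that tend to infinity have the same limiting success probability. Finally, we compute the value of a finite forecast when computation is free (Theorem 4).

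Search in trees with random costs goes back to Karp and Pearl [11]. Aldous [2] and Pemantle [18] study the cost of finding nearly optimal paths without discounting, and Ho and Maillard [9] prove stretched exponential lower bounds for sampling at low temperature. Optimistic planning [10] has regret bounds for discounted trees in terms of the number of nearly optimal paths. The closest work is that of Legrand and Maillard [13]. For Gaussian trees of depth $T$ with decreasing variance, they show that beam search with $\log N\gg T^{1/3}$ comes within $o(T^{1/3})$ of the optimal value, and they leave the efficiency of general algorithms open. That accuracy does not identify a first decision, since in our model the competing first decisions differ in cost by only $O(1)$.

Our model is a discounted branching random walk [4]. The Airy correction to the optimal value was found for related finite horizon models by Maillard and Zeitouni [15], Mallein [16], and Nolen, Roquejoffre and Ryzhik [17]. Theorem 1 is a counterpart of those results, proved by the method of sub- and supersolutions familiar from the Fisher–KPP equation. The stable laws in Theorem 4 are those of Neveu's branching process, whose role in nearly critical branching systems was established in [6].

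## 2 Mathematical Model

Fix $p\ge2$. A *strategy* is a sequence $s\in\{0,\dots,p-1\}^{\mathbb N}$, and all strategies are feasible. A *node* is a finite sequence $v$ of decisions. We write $|v|$ for its length, $vi$ for its children, and $s|n$ for the first $n$ decisions of $s$. The cost in period $n$ is $c(s,n)=\xi_{s|n}$. We make two assumptions.

1. The variables $\xi_v$, $|v|\ge1$, are independent with a common distribution that does not depend on $r$.
2. This distribution has bounded support and no atoms.

With $\beta=1/(1+r)$, the problem is the following.

**Program 1**

$$\min_s\ \tilde c(s)=\sum_{n=1}^\infty\beta^nc(s,n).$$

Costs growing at a rate $\gamma<r$ are covered by replacing $r$ with $(r-\gamma)/(1+\gamma)$.

A *query* names a strategy $s$ and returns the entire sequence $(c(s,n))_{n\ge1}$. An exact evaluation of the interpolated objective of [12] takes at most two queries. A procedure may be adaptive and randomized, and may know $r$ and the cost distribution. Let $q_r(N)$ be the supremum, over procedures with at most $N$ queries, of the probability of naming the optimal first decision.

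To normalize the costs, put $\psi(t)=\log(pEe^{-t\xi})$. The function $t\psi'(t)-\psi(t)+\log p$ is the relative entropy of the cost distribution tilted by $e^{-t\xi}$. It increases strictly from $0$ to $\infty$, because there is no atom at the bottom of the support. Hence there is a unique $\theta>0$ with $\theta\psi'(\theta)=\psi(\theta)$. Set

$$\mu=-\psi(\theta)/\theta,\qquad\sigma^2=\theta^2\psi''(\theta),\qquad X_v=\theta(\xi_v-\mu).$$

Then $\hat Eg(X)=pE[e^{-X}g(X)]$ defines a probability distribution with $\hat EX=0$ and $\hat EX^2=\sigma^2$. Fix $B$ with $|X|\le B-1$. With $-a$ the largest zero of the Airy function $\mathrm{Ai}$, define

$$\ell=\Big(\frac{\sigma^2}{2r}\Big)^{1/3},\qquad w=a\ell,\qquad z_*=\Big(\frac34\log\ell\Big)^{2/3},\qquad L=(z_*+a)\ell.$$

The threshold will be $\log N=L+o(\ell)$. Note that $z_*=(\frac14\log\frac1r)^{2/3}+o(1)$. Throughout, $r$ is sufficiently small, $c$ and $C$ are positive constants independent of $r$, and $\asymp$ denotes equality up to such constants.

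**Example 1** For binary decisions and costs uniform on $[0,1]$, we have $\theta\approx5.26$, $\mu\approx0.185$ and $\sigma^2\approx0.855$. To leading order, $L\approx0.30\,r^{-1/3}\log^{2/3}(1/r)$.

Let $V(v)=\sum_{k=1}^{|v|}\beta^kX_{v|k}$, and let $V_0(v)$ be the same sum without discounting. Let $W(v)$ be the optimal normalized cost of the subproblem below $v$, discounted to period $|v|$. Then $|W(v)|\le B/r$, and at the root

$$W=\theta\big(\min\tilde c-\mu/r\big)=\min_iY_i,\qquad Y_i=\beta(X_i+W(i)).$$

Let $F$ be the distribution function of $W$. Since $X_i$ has no atoms, $F$ is continuous and the optimal strategy $s^*$ is almost surely unique. Moreover, for $i\ne j$ and $r\le1$,

$$P(|Y_i-Y_j|\le\delta)\le\sup_xP(|X-x|\le2\delta)\longrightarrow0\quad\text{as }\delta\downarrow0.\tag{1}$$

We use three published facts about the undiscounted tree.

**(F1)** $\sum_{|v|=n}e^{-V_0(v)}\to0$ almost surely [14]. In particular, $\min_{|v|=n}V_0(v)\to\infty$.

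**(F2)** $\sum_{|v|=n}V_0(v)e^{-V_0(v)}$ converges almost surely to a limit $Z\in(0,\infty)$ [1,7].

**(F3)** Suppose that a real random variable $W'$ has the distribution of $\min_i(X_i+W_i')$, where the $W'_i$ are copies of $W'$ and all variables are independent. Then $P(W'>x)=E\exp(-\lambda e^xZ)$ for some $\lambda>0$ [3, Theorems 1.1 and 3.1].

Write $Z(v)$ for the limit in (F2) computed below $v$, and $Z_i=e^{-X_i}Z(i)$. By (F1), $Z_i$ is the limit of the sum in (F2) restricted to $v_1=i$. Also $Z=\sum_iZ_i$ and $Z_i=\sum_{|v|=K,\,v_1=i}e^{-V_0(v)}Z(v)$ for every $K\ge1$.

## 3 Construction of Bounds on the Distribution of the Optimal Cost

One can read $W$ as the least capital that finances some strategy forever. Starting from capital $y$, the *balance* at node $v$ is

$$y_v=\beta^{-|v|}(y-V(v)),\qquad\text{so that}\qquad y_{vi}=(1+r)y_v-X_{vi}.$$

We always write $d=w-y$ and call it the *deficit*. One step changes $d$ to $d+X-ry$. The change is at most $B$ in size if $|y|\le2\ell\log\ell$, and the decrease is at most $B$ whenever $y\le2\ell\log\ell$.

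Define

$$\mathcal Lf(y)=pEf((1+r)y-X),\quad\mathcal Tf=1-(1-\mathcal Lf/p)^p,\quad\mathcal Ah(y)=e^{ry}\hat Eh((1+r)y-X),$$

where $\mathcal T$ acts on functions with values in $[0,1]$. Then

$$F=\mathcal TF,\qquad\mathcal Lf-\tfrac12(\mathcal Lf)^2\le\mathcal Tf\le\mathcal Lf,\qquad\mathcal L(e^{-d}h)=e^{-d}\mathcal Ah.\tag{2}$$

**Lemma 1** *Let $f:\mathbb R\to[0,1]$ be measurable. If $\mathcal Tf\le f$ and $f=1$ near $+\infty$, then $F\le f$. If $\mathcal Tf\ge f$ and $f=0$ near $-\infty$, then $F\ge f$.*

*Proof* The operator $\mathcal T$ is monotone, and $\mathcal T^nf(y)=1-E\prod_{|v|=n}(1-f(y_v))$. The largest balance at depth $n$ tends to $+\infty$ if $W<y$, and to $-\infty$ if $W>y$. Let $n\to\infty$ and use the continuity of $F$. □

Our comparison functions are built from the solutions $\mathrm{Ai}$ and $\mathrm{Bi}$ of $g''(z)=zg(z)$. Recall that $\mathrm{Ai}>0$ on $(-a,\infty)$, that $\mathrm{Ai}'(-a)>0>\mathrm{Bi}(-a)$, and that $\mathrm{Bi}>0$ on $[-1,\infty)$. For $z\ge1$,

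$$\mathrm{Ai}(z)\asymp z^{-1/4}e^{-\frac23z^{3/2}},\qquad\mathrm{Bi}(z)\asymp z^{-1/4}e^{\frac23z^{3/2}},$$

and both logarithmic derivatives are $O(\sqrt z)$. Thus, for fixed real $\eta$,

$$\mathrm{Bi}(z)/\mathrm{Ai}(z)\asymp\ell e^{2\eta\sqrt{z_*}}\qquad\text{when }z=z_*+\eta+O(1/\ell).\tag{3}$$

Put $\nu=\hat EX^3/(3\sigma^2)$, $\tau_\pm=(1-\nu)/2\pm2$ and $z_\pm=(\tau_\pm-y)/\ell$. For any real solution $g$ of $g''=zg$, define

$$h_g^\pm(y)=\ell e^{\varphi_\pm(y)}g(z_\pm),\qquad\varphi_\pm(y)=-\frac r{2\sigma^2}\big(y^2+\nu(\tau_\pm-y)^2\big).$$

The factor $e^{\varphi_\pm}$ is $1+o(1)$ for $|y|\le3\ell\log\ell$.

**Lemma 2** *Uniformly in $g$ and in $|y|\le2\ell\log\ell$,*

$$\mathcal Ah_g^\pm=(1\pm2r)h_g^\pm+O\big(\ell^{-3}(1+z_\pm^2)(|g(z_\pm)|+|g'(z_\pm)|)\big).$$

*Proof* The calculation is given in the Appendix. □

Call $g$ *tame* at $z$ if $g(z)>0$ and $(1+z^2)(|g(z)|+|g'(z)|)\le c_0\ell g(z)$. Since $r\asymp\ell^{-3}$, we can fix $c_0$ so small that tameness at $z_+$ and at $z_-$ gives, respectively,

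$$\mathcal Ah_g^+\ge(1+r)h_g^+,\qquad\mathcal Ah_g^-\le(1-r)h_g^-\qquad(|y|\le2\ell\log\ell).\tag{4}$$

In the same range, because $\hat Ee^{-X/2}>1$, there is $c_1>0$ with

$$\mathcal A(e^{-d/2})\ge(1+c_1)e^{-d/2}.\tag{5}$$

Let $H(y)=\ell\,\mathrm{Ai}((1-y)/\ell)$. Then $H\le C(1+d)$ for $y\le w$, $H\asymp1+d$ on $[-2\ell,w]$, and $H\ge1/\ell$ on $[-2z_*\ell,w]$.

**Theorem 1** *Under Assumptions 1 and 2, for all small $r$,*

$$F(y)\asymp e^{-d}H(y)\quad(-2z_*\ell\le y\le w),\qquad F(y)\le C(1+d)e^{-d}\quad(y\le w).\tag{6}$$

*The variables $W-w$ are tight, so $\tilde c(s^*)=\mu/r+a\ell/\theta+O_P(1)$. Every sequence $r\downarrow0$ has a subsequence along which, for some $\lambda>0$ and uniformly in $x$,*

$$1-F(w+x)\longrightarrow E\exp(-\lambda e^xZ).\tag{7}$$

*Proof* Uniformly for bounded $d$, we have $h^\pm_{\mathrm{Ai}}\to\mathrm{Ai}'(-a)(d+\tau_\pm)$. Choose a constant $d_0>B$ so large that both limits exceed $2$ for $d\ge d_0-B$. Enlarge it so that $\mathrm{Ai}$ is tame at $z_\pm$ whenever $d\ge d_0$ and $y\ge-2\ell\log\ell$. This is possible because $z_\pm=-a+(d+\tau_\pm)/\ell$ and the zero at $-a$ is simple. In this range $h^\pm_{\mathrm{Ai}}\asymp H$.

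Let $k^\pm=h^\pm_{\mathrm{Ai}}\mathbf 1_{\{y\ge-\ell\log\ell\}}\mp\ell^{-2}$. We claim that

$$\mathcal Ak^+\ge k^+,\qquad\mathcal Ak^-\le k^-\qquad(d\ge d_0).\tag{8}$$

Note that $\mathcal A1=e^{ry}$. For $y\ge0$, the constant term causes an error $O(\ell^{-4})$, which the margin $rh^\pm_{\mathrm{Ai}}\ge c\ell^{-3}$ in (4) absorbs. For $-\ell\log\ell+B\le y<0$, the constant term has the favorable sign. For smaller $y$, the truncated Airy term and its image under $\mathcal A$ are $O(\ell^{-10})$, while the constant term gives a margin $\ell^{-2}(1-e^{ry})\ge c\ell^{-4}$. This proves (8).

For the upper bounds, let $f=1$ for $d<d_0$ and $f=\min\{1,e^{d_0-d}k^-\}$ otherwise. Then $f\le e^{d_0-d}k^-$ for all $d\ge d_0-B$. By (2) and (8), $\mathcal Tf\le f$. Lemma 1 gives both upper bounds in (6).

For the lower bound, put $d_1=-\tau_+-1$ and $k=k^++\varepsilon e^{-d/2}$. Fix $\varepsilon>0$ so small that $k<0$ for $d_1-B\le d\le d_1$. Also $k<0$ for $y<-\ell\log\ell$. For $d\ge d_1$ and $y\ge-\ell\log\ell$,

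$$\mathcal Ak\ge k+\tfrac12c_1\varepsilon e^{-d/2}.$$

When $d\ge d_0$ this follows from (5) and (8). When $d_1\le d\le d_0$ it follows from (5), since Lemma 2 gives $\mathcal Ak^+-k^+=o(1)$.

Now let $f=\varepsilon'e^{-d}\max\{k,0\}$ for $d\ge d_1$, and $f=0$ otherwise. Then $f\ge\varepsilon'e^{-d}k$ for $d\ge d_1-B$. Wherever $f>0$, we obtain

$$f+\tfrac12c_1\varepsilon\varepsilon'e^{-3d/2}\le\mathcal Lf\le C\varepsilon'(1+|d|)e^{-d}.$$

For a small fixed $\varepsilon'$, we have $f\le1$ and, by (2), $\mathcal Tf\ge f$. Lemma 1 gives the lower bound in (6) for $d\ge d_0$. Monotonicity of $F$ extends it to $0\le d\le d_0$.

The lower tail of $W-w$ is tight by (6). For $y\ge0$, the equation $F=\mathcal TF$ gives $1-F(y)\le(1-F(y-B))^p$. Since $F(w)\ge c$, the upper tail is tight too. Finally, $rw\to0$, so every subsequential limit of $W-w$ satisfies the equation in (F3). The limit is therefore continuous, and (7) follows. □

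## 4 An Algorithm for Finding the Optimal First Decision

Let $T_r=\lceil2r^{-1}\log(1/r)\rceil$.

---

**Algorithm 1** Beam search of width $N$

1. Start with a list containing only the root.
2. For $n=1,\dots,T_r$, replace the listed nodes by their children. Keep the $N$ with least accumulated discounted cost, or all of them if there are fewer.
3. Return the first decision of the cheapest node on the final list.

---

We analyze it by following the margin that competing strategies leave to the optimal one. Let $\Theta_v$ be the least normalized cost of a strategy that avoids $v$, and put

$$t_v=\beta^{-|v|}(\Theta_v-V(v)),$$

with $t_v=+\infty$ at the root. Almost surely, $s^*$ passes through $v$ exactly when $W(v)<t_v$. The values of $t$ at $v$ and its ancestors are independent of the costs below $v$. In particular,

$$\sum_{|v|=n}EF(t_v)=1.\tag{9}$$

A strategy avoiding $vi$ either avoids $v$ or passes through a sibling of $vi$. Hence

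$$t_{vi}=\min\{(1+r)t_v,R_{vi}\}-X_{vi},\qquad R_{vi}=\min_{j\ne i}(X_{vj}+W(vj)).\tag{10}$$

**Proposition 1** *Fix $\eta>0$ and let $b=(z_*+\eta)\ell$. With probability tending to one, $t_{s^*|n}>-b$ for all $n\le T_r$.*

*Proof* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\Lambda=c\ell e^{2\eta\sqrt{z_*}}$ and

$$f(y)=\begin{cases}e^{-d}\chi(-y/\ell)h^-_{\mathrm{Bi}}(y),&y\ge-b-B,\\ \Lambda F(y),&y<-b-B,\end{cases}$$

with $f(+\infty)=0$. By (3) and (6), a small choice of $c$ gives $f\ge\Lambda F$ on $(-\infty,-b]$. Since $f$ vanishes for $y\ge0$, we also have $0\le f\le\ell^Ce^{-w}\le\ell^{-2}$.

We claim that

$$\mathcal Lf\le f+C\ell^{-2}F\qquad\text{on }(-b,+\infty].\tag{11}$$

For $y\le-2\ell$ this follows from (4), as $\mathrm{Bi}$ is tame there. For $y>\ell$, both $f$ and $\mathcal Lf$ vanish. In between, the function $k=\chi(-y/\ell)h^-_{\mathrm{Bi}}$ satisfies $k^{(j)}=O(\ell^{1-j})$ for $j\le2$. Taylor's formula and $\hat EX=0$ give $\mathcal Ak-k=O(1/\ell)$. Since $F\ge c\ell e^{-d}$ there, (11) follows.

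In view of (10), define $\mathcal Mf(t)=pEf(\min\{(1+r)t,R\}-X)$. Here $R$ is independent of $X$ and distributed as $R_{vi}$, so that $P(R<(1+r)t)\le F(t)$. For $t>-b$, it follows that

$$\mathcal Mf(t)\le\mathcal Lf(t)+p\ell^{-2}F(t)\le f(t)+C\ell^{-2}F(t).\tag{12}$$

Let $A_v$ be the event that $t_u>-b$ for every proper ancestor $u$ of $v$. Set

$$u_n=\sum_{|v|=n}E[f(t_v);A_v,\ t_v>-b],\qquad e_n=\sum_{|v|=n}E[f(t_v);A_v,\ t_v\le-b].$$

By independence, (9), (10) and (12), we have $u_{n+1}+e_{n+1}\le u_n+C\ell^{-2}$. Also $u_0=0$. The probability that the proposition fails is therefore

$$\sum_{n=1}^{T_r}\sum_{|v|=n}E[F(t_v);A_v,\ t_v\le-b]\le\frac1\Lambda\sum_{n=1}^{T_r}e_n\le\frac{CT_r}{\ell^2\Lambda}\le C(\log\ell)e^{-2\eta\sqrt{z_*}}.$$

This tends to zero because $\sqrt{z_*}\asymp(\log\ell)^{1/3}$. □

**Theorem 2** *Under Assumptions 1 and 2, fix $\eta>0$ and suppose that $\log N\ge L+\eta\ell$. As $r\downarrow0$, Algorithm 1 returns $s_1^*$ with probability tending to one. Moreover, $q_r(N)\to1$.*

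*Proof* Let $b=(z_*+\eta/2)\ell$. Suppose that $t_{s^*|n}>-b$, but that $s^*|n$ is not among the $N$ cheapest nodes of depth $n$ in the whole tree. Each of those $N$ nodes $u$ satisfies $V(u)\le V(s^*|n)$ and

$$V(u)+\beta^nW(u)\ge\Theta_{s^*|n}=V(s^*|n)+\beta^nt_{s^*|n}.$$

Hence $W(u)>-b$ for all of them. Given the costs up to depth $n$, these $N$ variables are independent with distribution $F$. The event thus has probability at most $e^{-NF(-b)}$, and (6) gives $NF(-b)\ge c\ell^{-1}e^{\eta\ell/2}$.

By a union bound and Proposition 1, with probability tending to one $s^*|n$ is among the $N$ cheapest nodes at every depth $n\le T_r$. It is then never discarded. The cheapest final node consequently has a continuation of normalized cost at most $W+2B\beta^{T_r}/r=W+o(1)$. By (1), its first decision is optimal with probability tending to one.

The algorithm uses at most $pT_r$ times its width in queries, and $\log(pT_r)=o(\ell)$. Running it with width $\lceil e^{L+\eta\ell/2}\rceil$ proves the last assertion. □

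## 5 A Matching Lower Bound for All Procedures

Define

$$q_*=E\Big[\max_iZ_i/Z\Big].$$

All the $Z_i$ are positive, so $q_*<1$. We show that a budget below the threshold adds almost nothing to what the first few periods reveal. The tool is a function that bounds how much can still be learned below a node. Put

$$\omega(y)=\operatorname{Var}\prod_i\big(1-F((1+r)y-X_i)\big).$$

By (6), $\omega(y)\le p^2F(y+B)^2\le Ce^{-3d/2}$ for $d\ge B$.

**Lemma 3** *Fix $\eta>0$. There are constants $d_2,C$ and, for small $r$, a function $J\ge0$ with $J=1$ for $d<d_2$, such that*

$$\mathcal LJ+\omega\le J+C\ell e^{-L+\eta\ell}\qquad(d\ge d_2).\tag{13}$$

*For every fixed $D$, we have $J\le Ce^{-d}$ on $\{d\le D\}$ once $r$ is small enough. The constant $C$ does not depend on $D$.*

*Proof* Put $b=(z_*-\eta)\ell$, $\rho=\ell^{-1}e^{\eta\sqrt{z_*}}$ and $g=\mathrm{Ai}-\rho\,\mathrm{Bi}$. Then $\rho\to0$ and $\rho\ell\to\infty$.

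Consider $-a\le z\le z_*-\eta+O(1/\ell)$. Near $-a$ we have $\mathrm{Bi}\le-c$. On the rest of the interval, $\rho|\mathrm{Bi}|=o(\mathrm{Ai})$ and $\rho=o(\mathrm{Ai})$ uniformly, by the asymptotics leading to (3). Thus, throughout the interval,

$$g\ge\tfrac12\mathrm{Ai},\qquad c\rho\le g\le C.$$

Also $|g'|\le C$ for $z\le1$, and $|g'|\le C\sqrt z\,g$ for $z\ge1$.

Let $k=h_g^-/(\rho\ell)$. For a sufficiently large constant $d_2\ge B$, these bounds have two consequences. First, $g$ is tame at $z_-$ for $d_2\le d\le w+b$, so $\mathcal Ak\le k$ there. Second, for some $c_2>0$,

$$2e^{-d/2}\le c_2\le k\le C\ell\qquad(d_2-B\le d\le w+b+B).$$

Define

$$J=C_1e^{-d}(k-e^{-d/2})\qquad(d_2\le d\le w+b),$$

with $J=1$ for $d<d_2$ and $J=0$ for $d>w+b$. Choose $C_1$ so large that the displayed expression is at least $1$ on $[d_2-B,d_2]$, and that $\omega\le C_1c_1e^{-3d/2}$ for $d\ge d_2$.

The displayed expression then dominates $J$ on $[d_2-B,w+b+B]$. By (2) and (5),

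$$\mathcal LJ\le J-C_1c_1e^{-3d/2}\le J-\omega\qquad(d_2\le d\le w+b).$$

For $d>w+b=L-\eta\ell$, both $\mathcal LJ$ and $\omega$ are at most $C\ell e^{-L+\eta\ell}$. This proves (13). Finally, since $\rho\ell\to\infty$, we have $k\to-\mathrm{Bi}(-a)$ uniformly for bounded $d$. This gives the last assertion. □

The next lemma converts conditional distributions of costs into conditional probabilities of decisions.

**Lemma 4** *Suppose that the $Y_i$ are conditionally independent given a $\sigma$-field $\mathcal G_r$. Let $\alpha>0$, and let $U_i$ be positive random variables, possibly depending on $r$, with $\log U_i$ tight. If*

$$P(Y_i>w+x\mid\mathcal G_r)=\exp(-e^{x/\alpha}U_i)+o_P(1)$$

*for every $i$ and every rational $x$, then $P(s_1^*=i\mid\mathcal G_r)=U_i/\sum_jU_j+o_P(1)$.*

*Proof* By monotonicity and tightness, the approximation is uniform in $x$. For independent variables, the probability that the $i$th is smallest is a continuous function of their distributions at every tuple of atomless distributions. For survival functions $\exp(-e^{x/\alpha}u_i)$, this probability is $u_i/\sum_ju_j$. Restricting the $\log U_i$ to compact sets completes the proof. □

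**Theorem 3** *Under Assumptions 1 and 2, fix $\eta>0$. If $r\downarrow0$, $N\to\infty$ and $\log N\le L-\eta\ell$, then $q_r(N)\to q_*<1$. Limiting success probabilities arbitrarily close to $q_*$ are attained by rules that inspect a fixed number of periods.*

*Proof* It suffices to work along a subsequence satisfying (7). For each $r$, take any procedure with at most $N$ queries.

*Step 1: reduction to node expansions.* Let $n_0=\lceil r^{-2}\rceil$, and replace the costs beyond depth $n_0$ by independent copies. Each $Y_i$ changes by at most $2B\beta^{n_0}/r=o(1)$. By (1), the optimal first decision changes with probability $o(1)$. We may therefore run the procedure on the modified costs and judge it against the original ones, changing its success probability by $o(1)$. We regard the copies as part of its internal randomness.

To *expand* a node is to reveal the costs of its children. Reveal the first $K$ periods for free. Each query can now be simulated by at most $n_0$ expansions, each at a *frontier* node, meaning one that is revealed but not yet expanded. Add expansions if necessary to make their number $N'=n_0N$.

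Let $\mathcal G_j$ be generated by the internal randomness and the costs known after $j$ expansions. By induction on $j$, the subtrees below the frontier are, given $\mathcal G_j$, independent copies of the original tree. In particular, the $Y_i$ are conditionally independent.

*Step 2: the expansions reveal little.* Fix $i$ and $x$, and compute balances from the capital $w+x$. Let $\partial_j$ be the set of frontier nodes with first decision $i$ after $j$ expansions. Then

$$Q_j=P(Y_i>w+x\mid\mathcal G_j)=\prod_{v\in\partial_j}(1-F(y_v))$$

is a martingale. Take $J$ from Lemma 3 with $\eta/2$ in place of $\eta$, and set

$$\Phi_j=\min\Big\{1,\ Q_j^2+\sum_{v\in\partial_j}J(y_v)\Big\}.$$

We claim that

$$E[\Phi_{j+1}\mid\mathcal G_j]\le\Phi_j+C\ell e^{-L+\eta\ell/2}.\tag{14}$$

This is clear if $\Phi_j=1$, or if the next node $u$ to be expanded is not in $\partial_j$. Otherwise $J(y_u)<1$, so $u$ has deficit at least $d_2$. Expanding $u$ raises the conditional mean of $Q^2$ by at most $\omega(y_u)$. It replaces $J(y_u)$ by a sum with conditional mean $\mathcal LJ(y_u)$. Thus (13) gives (14).

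Since $N'\ell e^{-L+\eta\ell/2}\to0$, summing (14) yields

$$E(Q_{N'}-Q_0)^2\le E\Phi_{N'}-EQ_0^2\le E\min\Big\{1,\sum_{|v|=K}J(y_v)\Big\}+o(1).$$

For fixed $K$, the deficits at depth $K$ converge to $V_0(v)-x$ and are bounded. Lemma 3 therefore gives

$$\limsup_{r\downarrow0}E(Q_{N'}-Q_0)^2\le E\min\Big\{1,\ Ce^x\sum_{|v|=K}e^{-V_0(v)}\Big\}.$$

By (F1), the right side tends to zero as $K\to\infty$.

*Step 3: the limiting probabilities.* Let $\mathcal F_K$ be generated by the costs of the first $K$ periods. For fixed $K$, (7) gives

$$Q_0\longrightarrow E[\exp(-\lambda e^xZ_i)\mid\mathcal F_K].$$

As $K\to\infty$, this converges to $\exp(-\lambda e^xZ_i)$. A diagonal argument now provides $K=K(r)\to\infty$ such that $Q_{N'}\to\exp(-\lambda e^xZ_i)$ in probability for every $i$ and rational $x$. By Lemma 4,

$$P(s_1^*=i\mid\mathcal G_{N'})\longrightarrow Z_i/Z\quad\text{in probability}.\tag{15}$$

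The output of the procedure is $\mathcal G_{N'}$-measurable. Its success probability is therefore at most $q_*+o(1)$.

Conversely, fix $m$ and choose the decision $I_m$ that maximizes $\sum_{|v|=m,\,v_1=i}V_0(v)e^{-V_0(v)}$. This takes $p^m$ queries. For small $r$, $I_m$ is $\mathcal G_{N'}$-measurable, so by (15) its success probability tends to $E[Z_{I_m}/Z]$. By (F2), this tends to $q_*$ as $m\to\infty$. □

## 6 The Value of a Finite Forecast

Now suppose that computation is free, but only the costs of the first $T$ periods are available. The best attainable success probability is

$$\pi_r(T)=E\max_iP(s_1^*=i\mid\mathcal F_T).$$

For $0<\alpha<1$, let $\Gamma_0,\dots,\Gamma_{p-1}$ be positive stable variables with $Ee^{-t\Gamma_i}=e^{-t^\alpha}$, independent of each other and of the costs. Define

$$\pi(\alpha)=E\left[\frac{\max_iZ_i^{1/\alpha}\Gamma_i}{\sum_jZ_j^{1/\alpha}\Gamma_j}\right],\qquad\pi(0)=1,\qquad\pi(1)=q_*.$$

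**Theorem 4** *Under Assumptions 1 and 2, let $r\downarrow0$ and $T\to\infty$ with $\beta^T\to\alpha\in[0,1]$. Then $\pi_r(T)\to\pi(\alpha)$. In particular, $\pi_r(T)\to1$ if and only if $rT\to\infty$.*

*Proof* First let $0<\alpha<1$, and work along a subsequence satisfying (7). Balances $y_v$ are computed from the capital $w$.

*Step 1: a ratio limit.* We claim that for every sequence $y=y(r)\ge-(z_*+2)\ell$ with $w-y\to\infty$,

$$F(y+x)/F(y)\longrightarrow e^x\quad\text{locally uniformly in }x.\tag{16}$$

The ratios are nondecreasing in $x$, and $H(y+x)/H(y)\to1$. By (6) and Helly's theorem, every subsequence has a further pointwise limit $f$, with $ce^x\le f(x)\le Ce^x$ and $f(0)=1$.

Here $F(y)\to0$ and $ry\to0$, and $X$ has no atoms. Passing to the limit in (2) therefore gives $f(x)=pEf(x-X)$. It follows that $\phi(x)=e^{-x}f(x)$ is bounded and continuous, with $\phi(x)=\hat E\phi(x-X)$. By the Choquet–Deny theorem, such a function is constant when $X$ is nonlattice. This proves (16).

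*Step 2: all deficits at depth $T$ are large.* We claim that

$$\min_{|v|=T}(w-y_v)\longrightarrow\infty\quad\text{in probability}.\tag{17}$$

Fix $\varepsilon>0$. By (6), there is a constant $x_0$ with $F(w-x_0)\le\varepsilon(1-e^{-F(w)})$. Let $y'_v$ be the balances from capital $w-x_0$. At depth $T$ they differ from $y_v$ by a bounded amount.

Fix $D>0$ and $k$, and put $U'=\sum_{|u|=T-k}F(y'_u)$. Since

$$1-F(w-x_0)=E\prod_{|u|=T-k}(1-F(y_u'))\le Ee^{-U'},$$

we have $P(U'\ge F(w))\le\varepsilon$. Outside this event, every node $u$ at depth $T-k$ has deficit $d=w-y'_u>0$.

Consider the conditional probability that such a node has a descendant at depth $T$ with deficit at most $D$. It is zero if $d>D+kB$. Otherwise, with $m_k=\min_{|v|=k}V_0(v)$ and $r$ small, it is at most

$$P(m_k\le D+1-d)\le\min\{e^{D+1-d},\,P(m_k\le D+1)\}.$$

The first bound uses $E\sum_{|v|=k}e^{-V_0(v)}=1$. Since $F(y_u')\ge c(1+d)e^{-d}$, this probability is at most $\delta_kF(y'_u)$, where

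$$\delta_k=\sup_{d\ge0}\frac{\min\{e^{D+1},\,e^dP(m_k\le D+1)\}}{c(1+d)}.$$

By (F1), $\delta_k\to0$. Summing over $u$, the probability that $w-y'_v\le D$ for some $|v|=T$ is at most $\varepsilon+\delta_k$. As $D$, $k$ and $\varepsilon$ are arbitrary, (17) follows.

*Step 3: the conditional distribution of $W$.* Let $\mathcal N$ be the set of nodes at depth $T$ with $y_v\ge-(z_*+2)\ell$. The variable $\Theta_{s^*|T}$ lies between $W$ and $\max_iY_i$, so it is $w+O_P(1)$. Hence $y_{s^*|T}=t_{s^*|T}+O_P(1)$. By Proposition 1 with $\eta=1$, we have $s^*|T\in\mathcal N$ with probability tending to one.

Put $U=\sum_{v\in\mathcal N}F(y_v)$. By (16) and (17),

$$P(W>w+x\mid\mathcal F_T)=\prod_{v\in\mathcal N}\big(1-F(y_v+x\beta^{-T})\big)+o_P(1)=\exp(-e^{x/\alpha}U)+o_P(1).\tag{18}$$

Taking expectations and using (7), we get $Ee^{-tU}\to E\exp(-\lambda t^\alpha Z)$ for every $t>0$. Thus $U$ converges in distribution to $(\lambda Z)^{1/\alpha}\Gamma_0$. In particular, $\log U$ is tight and (18) is uniform in $x$.

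*Step 4: the first decision.* Apply (18), with horizon $T-1$, to the subtree below each first decision. This gives variables $U(i)$, independent of each other and of the first period costs, with

$$P(Y_i>w+x\mid\mathcal F_T)=\exp\big(-e^{x/\alpha}e^{-X_i/\alpha}U(i)\big)+o_P(1).$$

The vector $(e^{-X_i/\alpha}U(i))_i$ converges in distribution to $((\lambda Z_i)^{1/\alpha}\Gamma_i)_i$. Lemma 4 yields $\pi_r(T)\to\pi(\alpha)$.

It remains to treat the endpoints. The Laplace transform shows that $\Gamma_i\to1$ in distribution as $\alpha\uparrow1$, so $\pi(\alpha)\to q_*$. It also shows that $\Gamma_i^\alpha$ converges to the reciprocal of an exponential variable as $\alpha\downarrow0$. The limits of the $Z_i\Gamma_i^\alpha$ are then almost surely distinct, so $\pi(\alpha)\to1$. Since $\pi_r(T)$ is nondecreasing in $T$, both endpoint cases follow, with the rules $I_m$ of Theorem 3 supplying the lower bound at $\alpha=1$. The last assertion holds because $\pi(\alpha)<1$ for $\alpha>0$. □

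## 7 Discussion

Certifying the first decision costs far more than finding it. Suppose that costs lie in $[0,1]$, so that $\mu>0$. Consider a procedure that, like the algorithm of [12], is correct for every cost array in $[0,1]$ on which it stops. By Theorem 1, $\tilde c(s^*)>n:=\lfloor\mu/(2r)\rfloor$ with probability tending to one. The procedure must then query a strategy through every node of depth $n$ whose first decision it rejects. Otherwise, setting all costs below an unvisited such node to zero would make its answer wrong without changing what it has seen. Certification thus requires at least $p^{n-1}$ queries, which is exponential in $1/r$.

The limiting error in Theorem 4 is comparable to the discount factor $\beta^T$. Let $P_i=Z_i^{1/\alpha}\Gamma_i/\sum_jZ_j^{1/\alpha}\Gamma_j$. For $i\ne j$, the identity $x^{-2}=\int_0^\infty te^{-tx}dt$ gives

$$E[P_iP_j\mid Z_0,\dots,Z_{p-1}]=\int_0^\infty\alpha^2Z_iZ_jt^{2\alpha-1}e^{-Zt^\alpha}dt=\alpha\frac{Z_iZ_j}{Z^2}.$$

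Put $\kappa=1-E\sum_i(Z_i/Z)^2>0$. Since $\frac12(1-\sum_iP_i^2)\le1-\max_iP_i\le1-\sum_iP_i^2$, we obtain

$$\tfrac12\kappa\alpha\le1-\pi(\alpha)\le\kappa\alpha.$$

This concerns the best use of a forecast. For the rule that simply solves the truncated problem, it gives only a lower bound on the error. We also leave open the behavior of $q_r(N)$ inside the window $\log N=L+o(\ell)$, and the case of dependent costs.

## 8 Conclusion

For decision trees with independent, identically distributed, bounded and atomless costs, we have determined both resources needed to identify the optimal first decision as the interest rate tends to zero. The forecast must be long compared with $1/r$. The number of evaluations must reach $\exp(L+o(\ell))$, where $L\sim(\sigma^2/32)^{1/3}r^{-1/3}\log^{2/3}(1/r)$. Beam search attains this threshold, and no reformulation that accesses the problem through cost evaluations can lower it.

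## Appendix

*Proof of Lemma 2* We omit the subscript $\pm$. Put $u(y)=g((\tau-y)/\ell)$, $k=e^\varphi u$, $\zeta=1+|z|$ and $G=|g(z)|+|g'(z)|$. We have $g''=zg$, $g'''=g+zg'$ and $g''''=2g'+z^2g$. Hence

$$u=O(G),\quad u'=O(\ell^{-1}G),\quad u''=O(\ell^{-2}\zeta G),\quad u'''=O(\ell^{-3}\zeta G),\quad u''''=O(\ell^{-4}\zeta^2G).$$

Since $\zeta=O(\log\ell)$, Gronwall's inequality shows that the same bounds hold within distance $B$ of $y$. Moreover, $ry$ and $\varphi'$ are $O(\ell^{-2}\zeta)$, while $\varphi''=O(\ell^{-3})$ and $\varphi'''=0$. Therefore $k^{(j)}=O(\ell^{-j}\zeta^2G)$ for $j\le4$.

Write $\mathcal E$ for any term that is $O(\ell^{-4}\zeta^2G)$. The increment $\Delta=ry-X$ satisfies

$$\hat E\Delta=ry,\qquad\hat E\Delta^2=\sigma^2+r^2y^2,\qquad\hat E\Delta^3=-3\nu\sigma^2+O(r|y|).$$

Taylor's formula, followed by Leibniz's rule, gives

$$\begin{aligned}\hat Ek(y+\Delta)&=k+ryk'+\frac{\sigma^2}2k''-\frac{\nu\sigma^2}2k'''+\mathcal E\\&=e^\varphi\Big[u+(ry+\sigma^2\varphi')u'+\frac{\sigma^2}2\big(u''+\varphi''u-\nu u'''\big)\Big]+\mathcal E.\end{aligned}$$

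The definitions of $\ell$ and $\varphi$ yield

$$\frac{\sigma^2}2u''=r(\tau-y)u,\qquad\frac{\sigma^2}2u'''=r(\tau-y)u'-ru,$$

$$ry+\sigma^2\varphi'=r\nu(\tau-y),\qquad\sigma^2\varphi''=-r(1+\nu).$$

The terms in $u'$ cancel, and the bracket equals

$$\Big(1-ry+r\Big(\tau-\frac{1-\nu}2\Big)\Big)u=(1-ry\pm2r)u.$$

Finally, $e^{ry}(1-ry\pm2r)=1\pm2r+O(\ell^{-4}\zeta^2)$. Thus $\mathcal Ak=(1\pm2r)k+\mathcal E$, and multiplying by $\ell$ proves the lemma. □

## References

1. Aïdékon, E.: Convergence in law of the minimum of a branching random walk. Annals of Probability **41**, 1362–1426 (2013)
2. Aldous, D.: Greedy search on the binary tree with random edge-weights. Combinatorics, Probability and Computing **1**, 281–293 (1992)
3. Alsmeyer, G., Biggins, J.D., Meiners, M.: The functional equation of the smoothing transform. Annals of Probability **40**, 2069–2105 (2012)
4. Athreya, K.B.: Discounted branching random walks. Advances in Applied Probability **17**, 53–66 (1985)
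5. Bean, J.C., Smith, R.L.: Conditions for the existence of planning horizons. Mathematics of Operations Research **9**, 391–401 (1984)
6. Berestycki, J., Berestycki, N., Schweinsberg, J.: The genealogy of branching Brownian motion with absorption. Annals of Probability **41**, 527–618 (2013)
7. Biggins, J.D., Kyprianou, A.E.: Measure change in multitype branching. Advances in Applied Probability **36**, 544–581 (2004)
8. Chand, S., Hsu, V.N., Sethi, S.: Forecast, solution, and rolling horizons in operations management problems: A classified bibliography. Manufacturing & Service Operations Management **4**, 25–43 (2002)
9. Ho, F.-H., Maillard, P.: Efficient approximation of branching random walk Gibbs measures. arXiv:2107.11465 (2021)
10. Hren, J.-F., Munos, R.: Optimistic planning of deterministic systems. In: Recent Advances in Reinforcement Learning, pp. 151–164. Springer (2008)
11. Karp, R.M., Pearl, J.: Searching for an optimal path in a tree with random costs. Artificial Intelligence **21**, 99–116 (1983)
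12. Kiatsupaibul, S., Smith, R.L., Zabinsky, Z.B.: Solving infinite horizon optimization problems through analysis of a one-dimensional global optimization problem. Journal of Global Optimization **66**, 711–727 (2016)
13. Legrand, A., Maillard, P.: Time-inhomogeneous N-particle branching Brownian motion and the continuous random energy model. arXiv:2402.04917 (2024)
14. Lyons, R.: A simple path to Biggins' martingale convergence for branching random walk. In: Classical and Modern Branching Processes, pp. 217–221. Springer (1997)
15. Maillard, P., Zeitouni, O.: Slowdown in branching Brownian motion with inhomogeneous variance. Annales de l'Institut Henri Poincaré, Probabilités et Statistiques **52**, 1144–1160 (2016)
16. Mallein, B.: Maximal displacement of a branching random walk in time-inhomogeneous environment. Stochastic Processes and their Applications **125**, 3958–4019 (2015)
17. Nolen, J., Roquejoffre, J.-M., Ryzhik, L.: Power-like delay in time inhomogeneous Fisher-KPP equations. Communications in Partial Differential Equations **40**, 475–505 (2015)
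18. Pemantle, R.: Search cost for a nearly optimal path in a binary tree. Annals of Applied Probability **19**, 1273–1291 (2009)
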